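# Multi-Sender Bayesian Persuasion with Imperfect Posteriors: Worst-Equilibrium Bounds for Prior-Independent Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver selects at most one of $m$ senders, each of whom observes whether his own state is high or low. Teja, Ghalme and Gujar showed that she can obtain the first-best payoff in a truthful equilibrium by committing to a prior-independent map from posteriors to actions. We ask how much she can secure in *every* equilibrium when her posterior has an adversarial total variation error of at most $\varepsilon\le 1/64$.

When states may be correlated and the receiver may have a background signal of her own, the best fraction of first best that a prior-independent policy guarantees is
$$\frac{1}{1+\Theta(\varepsilon+m\varepsilon^2)}.$$
A fraction tending to one is therefore attainable exactly when $\varepsilon=o(m^{-1/2})$. Without background signals, the same lower bound on the loss holds for all of the MGPA policies of Teja, Ghalme and Gujar ($m\ge4$). For arbitrary prior-independent policies without background signals, $\varepsilon=o(\sqrt{\log m/m})$ remains necessary if priors need not have full support.

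## 1 Introduction

In *Bayesian persuasion* [1], a sender (*he*) commits to a signaling policy, and a receiver (*she*) acts on the resulting posterior. Teja, Ghalme and Gujar [2] study a competitive version, `Comp-BP`, in which each sender observes one binary component of the state and wants to be selected. The receiver moves first and commits to an *action policy*, which maps posteriors to lotteries over actions. They construct prior-independent policies under which truthful signaling is an equilibrium and gives the receiver her largest possible payoff.

That payoff cannot be improved, but the guarantee could be strengthened in two ways, both noted in [2]. It concerns only one equilibrium, and it assumes an exact posterior over $2^m$ states. We determine how far the two restrictions can be removed together. Our setting differs from theirs in three respects.

1. **Imperfect posteriors:** The policy is applied to an estimate within total variation distance $\varepsilon$ of the posterior. The senders know how it is formed.
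2. **Worst equilibrium:** A policy is judged by the least favorable equilibrium it induces.
3. **Background information:** The receiver may see an exogenous signal. Only one of our three lower bounds uses it.

With independent states, the loss is $O(\varepsilon)$ for any number of senders. Correlation adds a second term, for the following reason. A sender whose state is rounded up to certainty earns an $\varepsilon$-fraction of his payoff by staying silent. Now suppose that elsewhere all senders are high together with probability $c$, and each is high alone with probability $\varepsilon c$. A sender who discloses a high state convinces the receiver that everyone is high, so the senders' gains from disclosure add up to only about $c$. The rents from silence outweigh these gains for $c$ of order $\varepsilon$. The receiver then misses states of total probability of order $m\varepsilon^2$.

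**Our Contributions:** All results concern prior-independent policies and $0<\varepsilon\le1/64$.

- In Section 4, we show that for $m\ge4$, no policy in the MGPA class of [2] guarantees more than a fraction $1/(1+(\varepsilon+m\varepsilon^2)/9)$ of first best (Theorem 1). This uses a full-support prior and no background signal.
- In Section 5, we give a policy that reads only the estimated marginals and guarantees $1/(1+23\varepsilon+39m\varepsilon^2)$ (Theorem 2).
- In Section 6, we show that with background signals, no policy guarantees more than $1/(1+2\varepsilon+m\varepsilon^2)$ (Theorem 3). The errors here come from one fixed rounding rule.
- In Section 7, we show that without background signals, every policy can lose a fraction $\Omega(\min\{1,m\varepsilon^2/\log m\})$, provided $m\varepsilon/\log m$ exceeds an absolute constant (Theorem 4). The prior here need not have full support.

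In Theorems 1 and 4, the estimation error depends on the signaling policies supplied to the receiver's computation.

## 2 Related Work

The closest work is [2], which leaves robustness to posterior errors open. Gao and Luo [3] also let a receiver commit to posterior-dependent actions before several senders move, and deter noisy signals by punishment. Bergemann, Gan and Li [4] study a committed receiver who does not know a single sender's preferences or feasible experiments. Posteriors are exact in these papers.

Without receiver commitment, Au and Kawai [5] analyze competition for selection. Banerjee, Munagala, Shen and Wang [6] prove a constant price of anarchy for independent, nonnegative qualities. We optimize over the receiver's policy, and our main effect comes from correlation.

De Clippel and Zhang [7] study persuasion of a receiver who distorts Bayesian posteriors, and the rounding rule in Theorem 3 is a distortion of their kind. Other work treats approximate best responses [8, 9] and small uncertainty about the receiver's preferences [10]. These papers evaluate a single sender's payoff.

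We borrow three standard ideas. Summing one deviation per player is the smoothness method [11]. Lemma 2 uses the random-order argument familiar from the Caro–Wei bound. Section 7 uses the observation that when two senders reveal the same information, neither can withdraw it alone [12].

## 3 Setting and Preliminaries

We identify a state with the set $\omega\subseteq[m]$ of high senders, and write $\Omega$ for the set of states. The point mass on $\omega$ is $\delta_\omega$, and $p_i(\mu):=\mu(i\in\omega)$.

An *environment* is a joint distribution of $\omega$ and a finitely valued *background signal* $\theta$. The model of [2] has constant $\theta$ and a full-support prior.

### 3.1 `Comp-BP` with Estimated Posteriors

The receiver commits to an action policy $f$. At belief $\nu$, it selects sender $i$ with probability $f_i(\nu)$ and takes the safe action with the remaining probability. The policy may depend on $m$ and $\varepsilon$, but not on the environment. Write $\sigma_i(\omega):=f_i(\delta_\omega)$.

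Each sender then publicly commits to a signaling policy $\pi_i$, which maps his own state to a distribution on a finite set of at least two signals. Our results hold for any such sets, including the binary ones of [2]. A sender is *truthful* if he reports his state, and *silent* if he always sends one fixed signal.

Finally, $(\omega,\theta)$ is drawn, and the signals $s_i$ are drawn independently given $(\omega,\theta)$. The exact posterior is $\mu=\Pr(\cdot\mid\theta,s)\in\Delta(\Omega)$.

**Definition 1 (Estimator).** An *$\varepsilon$-estimator* for an environment assigns to each profile $\pi$ and each realization $(\theta,s)$ of positive probability a belief $\hat\mu$ with $\|\hat\mu-\mu\|_{\rm TV}\le\varepsilon$. The receiver acts according to $f(\hat\mu)$.

Throughout, $0<\varepsilon\le1/64$.

### 3.2 Utility Structure and Induced Equilibria

Sender $i$'s payoff $v_i(\pi)$ is his probability of being selected. The receiver gets $1$ from a high sender, $-1$ from a low sender and $0$ from the safe action. Her expected payoff is $u$, and first best is $\mathrm{OPT}:=\Pr(\omega\neq\emptyset)$, which we assume is positive. Her *loss* in a realization is $\mathbf 1[\omega\ne\emptyset]$ minus her payoff, and is never negative.

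**Definition 2 (Equilibrium).** A profile $\pi$ is an *$\eta$-equilibrium* if $v_i(\pi)\ge(1-\eta)v_i(\pi_i',\pi_{-i})$ for all $i$ and $\pi_i'$. It is an *equilibrium* if this holds with $\eta=0$.

Define
$$\rho(m,\varepsilon):=\sup_f\ \inf\ u/\mathrm{OPT},$$
where the infimum is over environments, $\varepsilon$-estimators and equilibria.

*Question: How does $\rho(m,\varepsilon)$ depend on the number of senders and the accuracy of the posterior?*

Discontinuous games may have no equilibrium. We therefore prove the positive result for all $2\varepsilon$-equilibria and show that one exists. Each lower bound exhibits an exact equilibrium.

We describe environments by unnormalized weights and measure payoffs in the same units. This affects neither equilibria nor $u/\mathrm{OPT}$.

## 4 Estimation Errors under MGPA Policies

A policy is *Multi-sender General Prior Admissible* (MGPA) [2] if, for every $i$, we have $f_i(\nu)=0$ whenever $p_i(\nu)=0$, $\sigma_i(\{i\})=1$, and
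$$f_i(\nu)\le\sum_{\omega}\nu(\omega)\sigma_i(\omega)\qquad\text{for all }\nu.\tag{1}$$
With exact posteriors, averaging (1) shows that truthful signaling is an equilibrium. The linear policies proposed in [2] satisfy (1) with equality, and arbitrarily small errors can defeat them.

**Example 1.** Take one sender, high with probability $1/2$, and $f_1(\nu)=p_1(\nu)$. Let a posterior probability $p$ be estimated as $p+4\varepsilon p(1-p)$. This function is strictly concave, so every equilibrium is uninformative. The receiver earns $0$, while $\mathrm{OPT}=1/2$.

Our first theorem limits the whole class.

**Theorem 1.** *Let $m\ge4$ and let $f$ be MGPA. There are a full-support prior with no background signal and $\mathrm{OPT}\ge0.99$, an $\varepsilon$-estimator, and an equilibrium such that*
$$u\le\frac{\mathrm{OPT}}{1+(\varepsilon+m\varepsilon^2)/9}.$$

*Proof.* Form $n=\lfloor m/2\rfloor$ disjoint pairs $\{i,i'\}$, labeled so that $c_i:=\sigma_i(\{i,i'\})\ge\sigma_{i'}(\{i,i'\})$. If some $c_i=0$, take a full-support prior nearly concentrated on $\{i,i'\}$, exact posteriors and the truthful equilibrium. So assume all $c_i>0$.

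Let $W$ contain the unprimed member of each pair, and let $V=[m]\setminus W$. Assign the following weights, for $i\in W$:

| State | $W$ | $\{i\}$ | $\{i,i'\}$ | $\{i'\}$ |
|---|---|---|---|---|
| Weight | $1$ | $\varepsilon$ | $e_i$ | $\varepsilon e_i$ |

Here $e_i$ is defined by $\varepsilon e_ic_i=\sigma_i(W)+1/n$.

Write $T=\omega\cap V$. Put $r(\omega)=T\cup\{i\in W:i'\in T\}$ if $T\ne\emptyset$, and $r(\omega)=\omega$ otherwise. Add weight $\zeta$ to every fixed point of $r$, and $\zeta^2$ to every other state. For small $\zeta>0$, the normalized prior has full support and $\mathrm{OPT}\ge0.99$. Moreover, for every $T$ and every $i\in W$,
$$\Pr(r(\omega)\ne\omega\mid T)\le\varepsilon,\qquad \Pr(\omega\ne W\mid T=\emptyset,\ i\in\omega)\le\varepsilon.\tag{2}$$

Let $W$ be silent and $V$ truthful. Define the estimator as follows.

- If no member of $W$ deviates, it returns the law of $r(\omega)$ under $\mu$.
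- If $i\in W$ alone deviates and $T=\emptyset$, it moves to $\emptyset$ the mass of all states other than $W$ that contain $i$.
- In all other cases it is exact.

By (2), its error is at most $\varepsilon$.

By (1), a sender $j\in V$ earns at most $\mathbb E\,\sigma_j(r(\omega))$ with any signaling policy, and truthfulness attains this. A sender $i\in W$ earns at least $(1+\varepsilon)e_ic_i$ by silence. By (1), he earns at most $e_ic_i+\sigma_i(W)+2^m\zeta$ by deviating. The difference is $1/n-2^m\zeta$, so the profile is an equilibrium for small $\zeta$.

The remaining estimates hold up to terms that vanish with $\zeta$. On $T=\emptyset$, the action is independent of the state, so the receiver earns at most $1+\varepsilon$ and loses at least $(n-1)\varepsilon$. On $T=\{i'\}$, she earns at most $2(1+\varepsilon)e_ic_i$. She also loses at least $2\varepsilon e_ic_i$ there by selecting $i$ when he is low. Since $1\le\sum_i\varepsilon e_ic_i\le2$,
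$$u\le(1+\varepsilon)(1+4/\varepsilon)+o(1),\qquad \mathrm{OPT}-u\ge2+(n-1)\varepsilon-o(1).$$
For small $\zeta$, these give $u\le4.1/\varepsilon$ and $\mathrm{OPT}-u\ge(1+m\varepsilon)/2$. The claim follows. ∎

## 5 A Guarantee in Every Equilibrium

**Definition 3 (Shortlist policy).** Fix $M\in[1,m]$. Given $\hat\mu$, form the shortlist $S=\{i:p_i(\hat\mu)\ge1-\varepsilon\}$. Select each member of $S$ with probability $1/\max\{M,|S|\}$, and otherwise take the safe action.

The parameter $M$ limits the prize that any sender can collect, and hence his rent from silence.

Put $a=1-2\varepsilon$. Every shortlisted sender has exact marginal at least $a$. For an exact posterior $\mu$, write $p_i=p_i(\mu)$. For $p_i>0$, let
$$\Gamma_i=\{j:\mu(j\in\omega\mid i\in\omega)\ge a\},\qquad\text{and put}\qquad D(\mu)=\sum_{i:p_i>0}\frac{p_i}{\max\{M,|\Gamma_i|\}}.$$

**Lemma 1.** *Under a shortlist policy, truthful signaling is a $2\varepsilon$-equilibrium. In every $2\varepsilon$-equilibrium, $\sum_iv_i\ge a\,\mathbb E D(\mu)$.*

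*Proof.* If all senders other than $i$ are truthful, then $S\setminus\{i\}=\omega\setminus\{i\}$, and the signals determine this set. Since $\mathbf 1[i\in S]\le p_i/a$, sender $i$ earns at most
$$\frac1a\,\mathbb E\,\frac{\mathbf 1[i\in\omega]}{\max\{M,1+|\omega\setminus\{i\}|\}}.$$
This is $1/a$ times his truthful payoff, which proves the first claim.

Now start from any profile, with posterior $\mu$, and let $i$ switch to truthfulness. Given his state, his original signal is independent of everything else. So when he is high, the new posterior is $\mu(\cdot\mid i\in\omega)$. The new shortlist then contains $i$ and is contained in $\Gamma_i$. His deviation earns at least the expectation of the $i$-th term of $D$. Summing the equilibrium inequalities proves the second claim. ∎

The next two lemmas bound $D$ from below. The first applies to every posterior. The second is much sharper when some sender is almost surely high.

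**Lemma 2.** *For every $\mu$, we have $\mu(\omega\ne\emptyset)\le(M+2m\varepsilon)D(\mu)$.*

*Proof.* Order the senders uniformly at random. For each order, $\mu(\omega\ne\emptyset)$ is the sum over $i$ of the probability that $i$ is the first high sender. This probability is at most $p_i$, and at most $2\varepsilon p_i$ if a member of $\Gamma_i$ precedes $i$. Sender $i$ is first in $\Gamma_i$ with probability $1/|\Gamma_i|$. Hence
$$\mu(\omega\ne\emptyset)\le\sum_{i:p_i>0}\frac{p_i}{|\Gamma_i|}+2\varepsilon\sum_ip_i.$$
Finally, $\max\{M,|\Gamma_i|\}$ is at most both $M|\Gamma_i|$ and $m$. ∎

**Lemma 3.** *Suppose $M\ge m\varepsilon^2$ and $n_1:=|\{i:p_i\ge a\}|\ge1$. Then $D(\mu)\ge(1-14\varepsilon)\min\{1,n_1/M\}$.*

*Proof.* Let $n_k=|\{i:p_i\ge a^k\}|$ for $k\ge1$, and $n_0=0$. Every $j\in\Gamma_i$ has $p_j\ge ap_i$. Thus $p_i\ge a^k$ implies $|\Gamma_i|\le n_{k+1}$. If $n_2\le M$, then $D\ge an_1/M$ and we are done.

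Suppose $n_2>M$. For $k\ge1$, put
$$r_k=\frac{n_k}{n_{k+1}},\qquad Y_k=\sum_{j\ge k}a^{j-k}r_j(1-ar_{j+1}).$$
Grouping senders by their marginals gives
$$D\ge\sum_{k\ge1}a^k\,\frac{n_k-n_{k-1}}{n_{k+1}}=aY_1.$$
For large $k$, we have $r_k=Y_k=1$. For every $k$,
$$Y_k=aY_{k+1}+r_k(1-ar_{k+1}).\tag{3}$$
Backward induction using (3) gives $Y_k\ge r_k+a(1-r_k)Y_{k+1}\ge r_k$. Therefore $d_k:=\max\{0,1-Y_k\}$ satisfies
$$d_k\le(1-r_k)(d_{k+1}+2\varepsilon).\tag{4}$$

Let $\ell_k$ count the indices $j\ge k$ with $r_j<4\varepsilon$. We claim that $d_k\le(6+2\ell_k)\varepsilon$. This follows by backward induction from three cases.

- If $r_k<4\varepsilon$, then $\ell_k=\ell_{k+1}+1$, and (4) gives $d_k\le d_{k+1}+2\varepsilon$.
- If $r_k\ge4\varepsilon$ and $r_{k+1}\le1/2$, then (3) gives $Y_k\ge aY_{k+1}+2\varepsilon$, so $d_k\le d_{k+1}$.
- If $r_{k+1}>1/2$, two applications of (4) give $d_k\le d_{k+2}/2+3\varepsilon$.

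Now $\prod_{j\ge2}r_j\ge n_2/m>\varepsilon^2\ge(4\varepsilon)^3$. So at most two indices $j\ge2$ have $r_j<4\varepsilon$, and $\ell_1\le3$. Consequently $D\ge a(1-12\varepsilon)\ge1-14\varepsilon$. ∎

**Theorem 2.** *Use the shortlist policy with $M=\max\{1,m\varepsilon^2\}$. For every environment and $\varepsilon$-estimator, truthful signaling is a $2\varepsilon$-equilibrium, and every $2\varepsilon$-equilibrium satisfies*
$$u\ge\frac{\mathrm{OPT}}{1+23\varepsilon+39m\varepsilon^2}.$$

*Proof.* Let $F=\sum_iv_i=\mathbb E\min\{1,|S|/M\}$. Lemma 1 gives the first claim and $\mathbb ED\le(1+3\varepsilon)F$. Since $|S|\le n_1$, Lemma 3 gives $\mathbb E[D\,\mathbf 1_{S\ne\emptyset}]\ge(1-14\varepsilon)F$. Subtracting,
$$\mathbb E[D\,\mathbf 1_{S=\emptyset}]\le17\varepsilon F.$$
Also $\Pr(S\ne\emptyset)\le MF$. Applying Lemma 2 on the event $S=\emptyset$, we obtain
$$\mathrm{OPT}\le MF+17\varepsilon(M+2m\varepsilon)F\le(1+17\varepsilon+36m\varepsilon^2)F.$$
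A selected sender is high with probability at least $a$, so $u\ge(1-4\varepsilon)F$. The stated constants follow from $\varepsilon\le1/64$. ∎

The proof uses only the expected payoffs of truthful deviations, so it also covers mixed and coarse correlated equilibria. Without correlation, the dependence on $m$ disappears.

**Proposition 1.** *If the senders' states are independent given $\theta$, the shortlist policy with $M=1$ gives $u\ge(1-8\varepsilon)\mathrm{OPT}$ in every $2\varepsilon$-equilibrium.*

*Proof.* Exact posteriors are product distributions, so $\Gamma_i=\{i\}\cup\{j:p_j\ge a\}$. If some $p_j\ge a$, then $D\ge a$. Otherwise $D=\sum_ip_i$. In both cases $D\ge a\,\mu(\omega\ne\emptyset)$. Lemma 1 now gives $u\ge(1-4\varepsilon)a^2\,\mathrm{OPT}$. ∎

## 6 A Matching Bound for Arbitrary Policies

A policy that violates (1) can offer prizes at intermediate beliefs to draw a silent sender into partial disclosure. We defeat such prizes by spreading the receiver's background belief over many scales. Any one signal then produces an intermediate belief at no more than one scale.

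Let $\lambda_i(p)=p\,\delta_{\{i\}}+(1-p)\delta_\emptyset$. Our estimator depends only on the exact posterior:
$$\phi(\mu)=\begin{cases}\delta_\emptyset&\text{if }\mu(\emptyset)>1-\varepsilon,\\ \delta_\omega&\text{if }\omega\ne\emptyset\text{ and }\mu(\omega)\ge1-\varepsilon,\\ \lambda_i(\varepsilon\lfloor p/\varepsilon\rfloor)&\text{if }\mu=\lambda_i(p)\text{ and }\varepsilon\le p<1-\varepsilon,\\ \mu&\text{otherwise.}\end{cases}$$

**Theorem 3.** *For every $m\ge1$ and every policy $f$, there are an environment with a background signal and an equilibrium under $\phi$ such that*
$$u<\frac{\mathrm{OPT}}{1+2\varepsilon+m\varepsilon^2}.$$

*Proof.* If some $\sigma_i(\emptyset)>0$, let $\theta$ reveal the state and put almost all mass on $\emptyset$. If some $\sigma_i(\{i\})=0$, put all mass on $\{i\}$. In both cases every profile is an equilibrium and $u\le0$. So assume $\sigma_i(\emptyset)=0<\sigma_i(\{i\})$ for all $i$.

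Consider $\psi_i(p)=f_i(\phi(\lambda_i(p)))/p$ on $(0,1]$. Its numerator vanishes below $\varepsilon$ and is constant on finitely many left-closed intervals covering $[\varepsilon,1]$. Hence $\psi_i$ attains its maximum $\Psi_i$ at some $q_i\in[\varepsilon,1-\varepsilon]$, and
$$0<\frac{\sigma_i(\{i\})}{1-\varepsilon}\le\Psi_i\le\frac1{q_i}.\tag{5}$$

*The environment.* For an integer $K$, put
$$R=\frac{4m}{\varepsilon^3},\quad \tau=\frac4{\varepsilon R^K},\quad \varepsilon'=\varepsilon-\frac\tau\varepsilon,\quad g_i=(1+\varepsilon)\sigma_i([m])+\frac{10}{\varepsilon K},\quad e_i=\frac{g_i}{\varepsilon'\Psi_i}.$$
Take $K$ large, so that $\varepsilon'>0$. The background signal identifies one of the following contexts.

- *Private context $i$*, for $i\in[m]$. State $\{i\}$ has weight $e_i$, and $\emptyset$ has weight $e_i(1-q_i)/q_i$.
- *Shared context $k$*, for $K<k\le2K$. State $[m]$ has weight $1/K$, each singleton has weight $\varepsilon/K$, and $\emptyset$ has weight $(R^k-(m-1)\varepsilon)/K$. For $m=1$, the first two weights are added.

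*Silence is an equilibrium.* Let everyone except $i$ be silent. His signal has no effect in the private contexts of other senders, so we omit those. Consider a signal that he sends with probability $\alpha$ when high and $\beta$ when low, where $\alpha+\beta>0$.

In shared context $k$, this signal has weight $\alpha(1+\varepsilon)/K$ on states where he is high, and $\beta R^k/K$ on the others. There are three cases.

- If $\beta R^k\ge4\alpha/\varepsilon$, then $(1+\varepsilon)\alpha+(m-1)\varepsilon\beta<\varepsilon\beta R^k$. The estimate is $\delta_\emptyset$, and nobody is selected.
- If $\beta R^k\le\varepsilon^2\alpha$, state $[m]$ has posterior probability at least $1/(1+\varepsilon+\varepsilon^2)\ge1-\varepsilon$. The estimate is $\delta_{[m]}$.
- At most one $k$ satisfies neither inequality, because $R\ge4/\varepsilon^3$.

Over the last two cases, the weights $\beta R^k/K$ form a geometric sum of at most $8\alpha/(\varepsilon K)$. So the signal earns at most $\alpha g_i$ in the shared contexts. It earns nothing there unless $\beta\le\tau\alpha$.

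In private context $i$, the signal earns at most $\alpha e_i\Psi_i$, by the definition of $\Psi_i$. If $\beta\le\tau\alpha$, its weight there is at most $\alpha e_i(1+\tau/\varepsilon)$. Since $\tau/\varepsilon<\varepsilon$, the estimate is then $\delta_{\{i\}}$. By (5), such a signal earns at most
$$\alpha e_i\Psi_i(1-\varepsilon)(1+\tau/\varepsilon)\le\alpha e_i\Psi_i(1-\varepsilon')=\alpha e_i\Psi_i-\alpha g_i.$$
Thus every signal earns at most $\alpha e_i\Psi_i$ in total. Summing over signals bounds any deviation by $e_i\Psi_i$, which is the payoff from silence.

*The receiver's payoff.* Under silence, she selects nobody in the shared contexts. Hence $u\le\sum_ie_i\Psi_i(2q_i-1)$. Using $q_i\le1-\varepsilon$ and (5), we get both
$$u\le\frac{1-2\varepsilon}{\varepsilon'}\Big(1+\varepsilon+\frac{10m}{\varepsilon K}\Big)\qquad\text{and}\qquad u\le\frac{1-2\varepsilon}{1-\varepsilon}\sum_ie_i.$$
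Meanwhile $\mathrm{OPT}=(1+m\varepsilon)+\sum_ie_i$. If $u\le0$, we are done. Otherwise, apply the two bounds to the two terms of $\mathrm{OPT}/u$. As $K\to\infty$, the resulting lower bound tends to
$$\frac1{1-2\varepsilon}\Big(\frac{\varepsilon(1+m\varepsilon)}{1+\varepsilon}+1-\varepsilon\Big)=\frac1{1-2\varepsilon}\Big(1+\frac{(m-1)\varepsilon^2}{1+\varepsilon}\Big)>1+2\varepsilon+m\varepsilon^2.$$
A sufficiently large $K$ completes the proof. ∎

Theorems 2 and 3 answer the question of Section 3.

**Corollary 1.** *For all $m\ge1$ and $0<\varepsilon\le1/64$,*
$$1+2\varepsilon+m\varepsilon^2\ \le\ \frac1{\rho(m,\varepsilon)}\ \le\ 1+23\varepsilon+39m\varepsilon^2.$$

## 7 `Comp-BP` without a Background Signal

We now let $O(\log m)$ senders generate the spread of beliefs themselves. The difficulty is to make their noisy signals exact best responses to an arbitrary policy.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. If $m\ge2$ and $m\varepsilon\ge C\log m$, then for every policy $f$ there are a prior (not necessarily of full support) with no background signal, an $\varepsilon$-estimator, and an equilibrium such that*
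$$u\le\Big(1-c\min\Big\{1,\frac{m\varepsilon^2}{\log m}\Big\}\Big)\mathrm{OPT}.$$

*Proof.* Let $\gamma=1/\lceil3/\varepsilon\rceil$, and call $\{0,\gamma,\dots,1\}$ the grid.

**Step 1: Reductions.** Suppose some $\sigma_i(\emptyset)>0$. Take the prior $\lambda_1(p)$, and round the posterior to the nearest grid point, breaking ties in favor of sender 1. His payoff is upper semicontinuous in his signaling policy, so he has a best response. The other senders have no influence. By Markov's inequality, the estimate is $\delta_\emptyset$ with probability at least $1-2p/\gamma$. Thus $u<0$ for small $p$.

If $f(\delta_\omega)$ earns less than $0.99$ in some state $\omega\ne\emptyset$, the prior $\delta_\omega$ with exact posteriors proves the theorem.

We may therefore assume that $f(\delta_\emptyset)$ is the safe action, and that $\sum_{i\in\omega}\sigma_i(\omega)\ge0.99$ for all $\omega\ne\emptyset$. In particular, each triple $Q$ has a *leader* $i\in Q$ with $\sigma_i(Q)\ge0.33$.

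**Step 2: Two devices that deter deviations.** Form $\lfloor m/3\rfloor$ disjoint triples, and let $A$ be the set of their leaders. For $i\in A$, let $T_i$ be the other two members of his triple.

Inside $A$, form $n=\lfloor m/90\rfloor$ disjoint blocks, each divided into ten new triples. In each block $E$, one of the ten new leaders $d$ has $\sigma_d(E)\le0.1$. Call his block $E_d$ and his new triple $Q_d$. Let $W$ consist of these $n$ senders, one per block.

The prior will consist of a main part, supported on subsets of $W$, and several auxiliary parts. Each auxiliary part has two *witnesses*, who are high throughout that part and low elsewhere. Witnesses are truthful. Thus the receiver learns the part even after a unilateral deviation, and no witness can change the posterior.

If a deviator's state is constant on a part, he does not change the exact posterior there. We then leave the estimate unchanged too, except as specified for levers below. The estimator is exact when two or more senders deviate. There are two kinds of auxiliary part.

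*An anchor for a silent sender $i\in A$* has states $T_i$ and $T_i\cup\{i\}$, with witnesses $T_i$. Put
$$g(p)=f_i\big((1-p)\delta_{T_i}+p\,\delta_{T_i\cup\{i\}}\big).$$
Let $p^*$ maximize $(g(p)-g(0))/p$ over positive grid points, with value $\kappa$. Taking $p=1$ shows that $\kappa\ge0.32$. Within the anchor, let $i$ be high with probability $p^*-\gamma$, and estimate this as $p^*$. If $i$ deviates, round the exact posterior down to the grid instead. His payoff per unit weight then falls from $g(0)+\kappa p^*$ to at most $g(0)+\kappa(p^*-\gamma)$. So an anchor of weight $4G/\gamma$ offsets any gain of at most $G$ elsewhere.

*A lever for $d\in W$* has states $Q_d$ and $E_d$, with witnesses $Q_d\setminus\{d\}$. The 27 members of $E_d\setminus Q_d$ are silent. Put
$$h(p)=f_d\big((1-p)\delta_{Q_d}+p\,\delta_{E_d}\big).$$
Since $h(0)-h(1)\ge0.23$, some grid point $p<1$ has $h(p)-h(p+\gamma)\ge0.23\gamma$. Give $E_d$ conditional probability $p$. The estimate is exact, except that it uses $p+\gamma$ when $d$ deviates. A lever of weight $w=5G/\gamma$ therefore offsets a gain of $G$ for $d$, whatever signaling policy is prescribed to him. Each of the 27 silent senders can gain at most $w$ in the lever, so we give each an anchor of weight $4w/\gamma$. The combined weight is $O(G/\gamma^2)$.

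**Step 3: The main part.** For $x\in\mathbb Z$, put $o_x=(1+\gamma)^x/n$ and $t_x=o_x/(1+o_x)$. Let $X=\{x:\gamma\le o_x\le1/\gamma\}$, and define
$$\nu_x=\begin{cases}\delta_\emptyset&\text{if }o_x<\gamma,\\ (1-t_x)\delta_\emptyset+t_x\delta_W&\text{if }x\in X,\\ \delta_W&\text{if }o_x>1/\gamma.\end{cases}$$
Let $N=2^J$ be the least power of two with $o_N>1/\gamma$. For large $C$, we have $n\gamma>1$, so $X\subseteq\{0,\dots,N-1\}$. We also have $N=O(\log m/\gamma)$, $J=O(\log m)$, $J+2\le n/2$ and $N\le n/2$. Put
$$b_i=\frac1N\sum_{x\in X}\frac{f_i(\nu_x)}{t_x},\qquad b=\sum_{i\in W}b_i\le1+\frac1\gamma.$$

Call the $J$ members of $W$ with the smallest values of $3b_i+2\sigma_i(W)$ the *scramblers*. Scrambler $k\in\{0,\dots,J-1\}$ sends a bit $s_k$. It is uniform when he is high. When he is low, the odds of $1$ against $0$ are $(1+\gamma)^{-2^k}$. All senders other than scramblers and witnesses are silent.

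Let $Z=\sum_{x=0}^{N-1}(1+\gamma)^{-x}$. The choice of $N$ gives $1/\gamma\le Z\le N$. The main part puts weight $1$ on $W$, weight $nZ/N$ on $\emptyset$, and weight $y=\gamma Z/N$ on $\{i\}$ for each silent $i\in W$. For each value of $x=\sum_k2^ks_k$, the joint weights are

| State | $W$ | $\emptyset$ | each such $\{i\}$ |
|---|---|---|---|
| Weight | $1/N$ | $1/(No_x)$ | $\gamma(1+\gamma)^{-x}/N$ |

Consider a signal realization in the main part, after at most one deviation. Let $w_1$ and $w_0$ be its weights on $W$ and $\emptyset$. The singletons have total weight at most $\gamma(w_0+w_1)$. Indeed, a deviator's own singleton has weight at most $\gamma w_1$, and the others total at most $\gamma w_0$.

Assign the realization the largest index $x$ with $o_x\le w_1/w_0$, and use the estimate $\nu_x$. Use $\delta_\emptyset$ if $w_1=0$, and $\delta_W$ if $w_0=0$. Deleting the singletons, rounding the odds and passing to a point mass each cost at most $\gamma$ in total variation. The error is therefore at most $\varepsilon$.

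**Step 4: Equilibrium.** Without deviations, $i\in W$ earns at least $b_i$ in the main part. After a deviation, a realization with index $x\in X$ has total weight at most $(1+\gamma)w_1/t_x$. One estimated as $\delta_W$ has total weight at most $2w_1$, and one estimated as $\delta_\emptyset$ pays nothing.

Suppose a silent $i\in W$ deviates. Fix one of his signals, with probabilities $\alpha$ and $\beta$ when he is high and low. If either is zero, the estimate is a point mass. Otherwise, the signal shifts all indices by the same integer, so each index receives weight at most $\alpha/N$ from state $W$. Summing over signals, he earns at most $(1+\gamma)b_i+2\sigma_i(W)$. His gain in the main part is at most
$$G_i=\gamma b_i+2\sigma_i(W).$$

If a scrambler $d$ deviates, the remaining bits give $N/2$ distinct indices, equally likely in state $W$. The same argument, with $2\alpha/N$ in place of $\alpha/N$, bounds his gain by
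$$G_d=3b_d+2\sigma_d(W).$$

Give each silent $i\in W$ an anchor offsetting $G_i$, and each scrambler $d$ a lever offsetting $G_d$. By Step 2, the profile is an equilibrium.

The silent senders' $G_i$ sum to $O(1)$. By the choice of scramblers, their $G_d$ sum to at most $J(3b+2)/n$. The auxiliary parts thus have total weight
$$O\Big(\frac1\gamma+\frac{J(b+1)}{n\gamma^2}\Big).\tag{6}$$

**Step 5: The receiver's loss.** In the main part, first best is $1+(n-J)y$. Given $x$, the action is independent of the state, so a high sender is selected on weight at most $1+y$. Some sender is selected on weight at least $b$. The receiver's payoff in this part is therefore at most $\min\{1+y,\ 2(1+y)-b\}$.

Since $1/N\le y\le\gamma$, her loss $L$ in the main part satisfies
$$L\ge(n-J-1)y\ge\frac n{2N}\ge1,\qquad L\ge b-1.$$
In particular, $b+1\le3L$. Her total payoff is at most $2$ plus the weight in (6), so
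$$\frac uL\le O\Big(\frac N{n\gamma}+\frac J{n\gamma^2}\Big)=O\Big(\frac{\log m}{m\varepsilon^2}\Big).$$
Together with $\mathrm{OPT}\ge u+L$, this proves the theorem. ∎

## 8 Discussion

The first-best result of [2] extends approximately to every equilibrium and to estimated posteriors, provided the error is small compared with $m^{-1/2}$. Estimates of the $m$ marginals suffice. With background signals, no prior-independent policy improves this threshold. Without them, the possible improvement over the class of all priors is at most a factor of order $\sqrt{\log m}$.

The term $m\varepsilon^2$ is the cost of excluding bad equilibria. Under the shortlist policy with $M=1$, truthful signaling earns first best and is a $2\varepsilon$-equilibrium for every $m$. Our lower bounds show that a bad exact equilibrium exists, not that all equilibria are bad. They are multiplicative, and first best is small in the constructions of Theorems 3 and 4. In Theorem 1 it is close to one.

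We leave open whether the logarithm in Theorem 4 is necessary, and whether that theorem holds for full-support priors. We also do not know whether a policy tailored to the prior can tolerate larger errors.
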